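\documentclass{article}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[body={16cm,24cm},top=2cm]{geometry}
\usepackage[linewidth=1pt]{mdframed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Support shrinking for non-Lipschitz image decomposition: a short convergence proof by orthogonal projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}
Non-Lipschitz decomposition is a useful first stage in the segmentation of inhomogeneous images. Guo, Xue and Wu compute it by an iterative support shrinking algorithm, and prove under the Kurdyka-{\L}ojasiewicz (KL) hypothesis that the whole sequence converges to a critical point. We give a short, self-contained proof of their theorem. It rests on one inequality: near any given point, projecting onto the subspace defined by the vanishing image gradients of that point lowers the objective of the subproblem. This inequality both confines the iterates to a subspace on which the model is locally smooth and supplies the subgradients needed in the KL inequality. No lower bound theory, subdifferential formula or abstract convergence theorem is used. The proof also shows that the Lipschitz condition on the derivative of the potential and the proximal term are unnecessary.

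\section{Introduction}
Thresholding segments a piecewise constant image well, but it is easily misled by a slowly varying bias field. Guo, Xue and Wu \cite{GXW} therefore first split the image into a piecewise constant part and a smooth part, by minimizing a non-Lipschitz energy with an algorithm called ISSAPL-ID. Their main theorem \cite[Theorem 3.8]{GXW} states that, if the energy is a KL function, the iterates converge to one of its critical points.

The difficulty is that the weights in the algorithm blow up when an image gradient tends to zero without reaching it. Since neighboring gradients share pixels, this behavior cannot be excluded by varying one gradient at a time. In this paper we remove all such gradients at once, by an orthogonal projection, and compare function values.

\subsection{Related work}
After establishing sufficient decrease and the stabilization of the supports, the proof in \cite{GXW} draws on three outside results. The first is a formula for the subdifferential of the regularizer, due to Zheng, Ng and Wu \cite[Theorem 2.3]{ZNW}. The second is the argument of Zeng, Jia and Wu \cite[Theorem 1]{ZJW}, based on the conservativeness of image gradient fields \cite{ZW}, which bounds the nonzero gradients of the iterates from below. Together with a Lipschitz condition on the derivative of the potential, this bound yields a subgradient estimate. The third is the abstract convergence theorem of Attouch, Bolte and Svaiter \cite[Theorem 2.9]{ABS}.

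Lower bound theories and convergent algorithms have also been given for box-constrained \cite{WWT}, multi-channel \cite{GW} and infimal convolution \cite{WGGX} models. The closest alternative proof known to us is that of Wu, Lin and Zhao \cite{WLZ}, who avoid conservativeness for anisotropic regularizers. They construct a test vector for each sign pattern by an auxiliary minimization, and retain the subdifferential formula, the lower bound and the Lipschitz condition. Their construction uses the finiteness of the set of sign patterns, whereas in the isotropic model of \cite{GXW} the direction of a gradient ranges over a circle. For separable penalties the support can be identified coordinate by coordinate \cite{LZW,WZW,BLY}, and the coupling above does not arise. Our detailed comparison is with the proofs in \cite{GXW,WLZ}; the other papers in this paragraph are cited for their results.

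Several ideas that we use are known. Majorization-minimization for singular penalties, with vanishing components staying at zero, appears in \cite{FBN}. Our projection inequality is an exact penalty argument in the spirit of Clarke \cite[Proposition 2.4.3]{Clarke}. It has the same form as the linear growth away from identifiable sets in Lewis and Tian \cite[Theorem 2.6]{LT} and the precursors cited there. That theorem concerns one function, at a point of slope zero with a given identifiable set; ours holds at every point, uniformly over a family of majorants. Estimating the gradient at the current iterate through the smoothness of the majorant is done in \cite[Proposition 2.12]{Lange}, and for DC programming in \cite{LHP}. Our last step is {\L}ojasiewicz's trapping argument in the discrete form of \cite{AMA}. None of these results is invoked in the proof.

\subsection{Our contribution and paper organization}
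\begin{enumerate}[1.]
\item We show that one elementary inequality (Lemma \ref{lem:proj}) replaces both the lower bound theory and the subdifferential formula. Applied to two consecutive iterates, it identifies the limiting subspace. Applied with its two arguments equal, it produces a subgradient.
\item We deduce the global convergence theorem of \cite{GXW} in full (Theorem \ref{thm:main}), using only elementary convexity, calculus and the definition of the KL property.
\item The proof needs fewer hypotheses (Remark \ref{rem:hyp}), and the lower bound of \cite[Theorem 3.6]{GXW} becomes a short by-product (Corollary \ref{cor:lower}).
\end{enumerate}

Section \ref{sec:model} recalls the model. Section \ref{sec:alg} contains the algorithm and the complete proof, and Section \ref{sec:concl} concludes. The standard definitions are collected in the Appendix.

\subsection*{Notations}
Images are vectors in $\mathbb{R}^N$, with pixels indexed by $J=\{1,\dots,N\}$. The matrix $D_i\in\mathbb{R}^{2\times N}$ is the discrete gradient at pixel $i$, and $H$ is the discrete Hessian. Only their linearity matters here, so they may be arbitrary matrices with $N$ columns. The norm $\|\cdot\|$ is Euclidean. For $x=(u,v)\in\mathbb{R}^{2N}$ we write
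$$s_i(x)=\|D_iu\|,\qquad \Omega_0(x)=\{i\in J: s_i(x)=0\},\qquad \Omega_1(x)=J\setminus\Omega_0(x).$$

\section{An overview of the decomposition model}\label{sec:model}
Given an image $f$ and parameters $\alpha,\beta,\gamma>0$, the first stage of the method in \cite{GXW} minimizes
\begin{equation}\label{eq:model}
F(x)=Q(x)+\alpha\sum_{i\in J}\phi(s_i(x)),\qquad
Q(x)=\frac12\|f-u-v\|^2+\frac\beta2\|Hv\|^2+\frac\gamma2\|v\|^2 .
\end{equation}
The second stage thresholds $u$ and plays no role in the convergence theorem. The quadratic part of $Q$ is at least $\frac12\|u+v\|^2+\frac\gamma2\|v\|^2$, so it is positive definite. Hence $Q$ is coercive, and we can fix $\sigma>0$ such that $Q-\sigma\|\cdot\|^2$ is convex. The following assumption is in force throughout.

\begin{assumption}\label{ass}
\begin{enumerate}[(i)]
\item $\phi:[0,+\infty)\to[0,+\infty)$ is continuous and concave, and $\phi(0)=0$;
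\item $\phi$ is $C^1$ on $(0,+\infty)$, and $\phi'(0+)=+\infty$.
\end{enumerate}
\end{assumption}

Since $\phi$ is concave and nonnegative on a half-line, $\phi'\ge0$.

\begin{remark}\label{rem:hyp}
Assumption 2.1 of \cite{GXW} requires in addition that $\phi$ be coercive, that $\phi'>0$, and that $\phi'$ be Lipschitz on $[c,+\infty)$ for every $c>0$. We need none of these. We also allow any initial point and any proximal parameter $\rho\ge0$ below, while \cite{GXW} takes $x^0=(f,f)$ and $\rho>0$.
\end{remark}

\section{The algorithm and convergence analysis}\label{sec:alg}

\subsection{Algorithm}
As in the analysis of \cite{GXW}, the subproblems are solved exactly.

\begin{mdframed}
\textbf{ISSAPL-ID \cite{GXW}.}
\begin{enumerate}
\item Choose $\rho\ge0$ and $x^0=(u^0,v^0)$.
\item For $k=0,1,\dots$, let $x^{k+1}=(u^{k+1},v^{k+1})$ be the solution of
$$
(\mathcal{G}_k)\quad\left\{
\begin{aligned}
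\min_{x=(u,v)}\quad & Q(x)+\frac\rho2\|u-u^k\|^2+\alpha\sum_{i\in\Omega_1(x^k)}\phi'(s_i(x^k))\,s_i(x),\\
\mathrm{s.t.}\quad & s_i(x)=0,\quad\forall i\in\Omega_0(x^k).
\end{aligned}\right.
$$
\end{enumerate}
\end{mdframed}

We treat the constraints as infinite weights, with the conventions $\phi'(0)=+\infty$ and $(+\infty)\cdot0=0$. For $y=(\hat u,\hat v)$, define
\begin{equation}\label{eq:M}
M_y(x)=Q(x)+\frac\rho2\|u-\hat u\|^2+\alpha\sum_{i\in J}\Big[\phi(s_i(y))+\phi'(s_i(y))\big(s_i(x)-s_i(y)\big)\Big].
\end{equation}
When $s_i(y)=0$, the $i$th bracket is $0$ if $s_i(x)=0$ and $+\infty$ otherwise. Thus $(\mathcal{G}_k)$ is the minimization of $M_{x^k}$, up to an additive constant. The function $M_y-\sigma\|\cdot\|^2$ is proper, lower semicontinuous and convex, so $M_y$ has a unique minimizer and the algorithm is well defined. A concave function lies below its tangents, so
\begin{equation}\label{eq:maj}
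F(x)\le M_y(x)\quad\text{and}\quad F(y)=M_y(y),\qquad\forall x,y.
\end{equation}

\subsection{Convergence analysis of ISSAPL-ID}
Put $d_k=\|x^{k+1}-x^k\|$. By \eqref{eq:maj} and the strong convexity of $M_{x^k}$,
\begin{equation}\label{eq:dec}
F(x^k)-F(x^{k+1})\ \ge\ M_{x^k}(x^k)-M_{x^k}(x^{k+1})\ \ge\ \sigma d_k^2 .
\end{equation}
Since $F\ge Q\ge0$ and $Q$ is coercive, $d_k\to0$ and $\{x^k\}$ is bounded.

Fix a point $z\in\mathbb{R}^{2N}$, which will later be a cluster point of $\{x^k\}$. Let $P$ be the orthogonal projection onto the subspace
$$L=\{x: s_i(x)=0,\ \forall i\in\Omega_0(z)\}.$$
As $Pz=z$, the projection maps each ball centered at $z$ into itself.

Take an open ball $B_0$ centered at $z$ on whose closure $s_i>0$ for all $i\in\Omega_1(z)$. For $y\in B_0$, split \eqref{eq:M} as
\begin{equation}\label{eq:split}
M_y(x)=S_y(x)+\alpha\sum_{i\in\Omega_0(z)}\phi'(s_i(y))\,s_i(x),
\end{equation}
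where, with a finite constant $c_y$,
$$S_y(x)=c_y+Q(x)+\frac\rho2\|u-\hat u\|^2+\alpha\sum_{i\in\Omega_1(z)}\phi'(s_i(y))\,s_i(x).$$
In particular, $M_y=S_y$ on $L$. The functions $s_i$ occurring in $S_y$ are smooth near the closure of $B_0$, and their weights are bounded uniformly in $y\in B_0$. Hence there is $\Lambda>0$ such that
\begin{equation}\label{eq:lip}
S_y\text{ and }\nabla S_y\text{ are $\Lambda$-Lipschitz on }B_0,\qquad\forall y\in B_0 .
\end{equation}

\begin{lemma}\label{lem:proj}(Projection inequality)
There is an open ball $B\subseteq B_0$ centered at $z$ such that
\begin{equation}\label{eq:proj}
M_y(Px)+\|x-Px\|\le M_y(x),\qquad\forall x,y\in B.
\end{equation}
\end{lemma}
\begin{proof}
The seminorm $\sum_{i\in\Omega_0(z)}s_i$ vanishes exactly on $L$. It is therefore a norm on $L^\perp$, and it takes the same value at $x$ and at $x-Px$. By the equivalence of norms, there is $\kappa>0$ with
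$$\|x-Px\|\le\kappa\sum_{i\in\Omega_0(z)}s_i(x),\qquad\forall x.$$
Since $\phi'(0+)=+\infty$, we can choose $B$ so small that $\alpha\phi'(s_i(y))\ge(\Lambda+1)\kappa$ for all $y\in B$ and $i\in\Omega_0(z)$. For $x,y\in B$, \eqref{eq:split} and \eqref{eq:lip} now give
\[
M_y(x)\ \ge\ S_y(x)+(\Lambda+1)\|x-Px\|\ \ge\ S_y(Px)+\|x-Px\|\ =\ M_y(Px)+\|x-Px\|.\qedhere
\]
\end{proof}

We use \eqref{eq:proj} twice, first with two consecutive iterates and then with $y=x$.

\begin{lemma}\label{lem:ident}(Finite identification)
If $z$ is a cluster point of $\{x^k\}$, then $x^k\in L$ for all large $k$.
\end{lemma}
\begin{proof}
Since $d_k\to0$, there is $k$ with $x^k,x^{k+1}\in B$. Take $y=x^k$ and $x=x^{k+1}$ in \eqref{eq:proj}. As $M_{x^k}(x^{k+1})$ is the finite minimum of $M_{x^k}$, we get $x^{k+1}=Px^{k+1}\in L$. The constraints of the subproblems keep all later iterates in $L$.
\end{proof}

\begin{lemma}\label{lem:sub}(A subgradient at the current iterate)
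The function $h=F\circ P$ is $C^1$ on $B$, and $\nabla h(y)\in\widehat\partial F(y)\subseteq\partial F(y)$ for every $y\in B\cap L$. If $x^k,x^{k+1}\in B\cap L$, then
\begin{equation}\label{eq:grad}
\|\nabla h(x^k)\|\le\Lambda d_k .
\end{equation}
\end{lemma}
\begin{proof}
We have $h(x)=Q(Px)+\alpha\sum_{i\in\Omega_1(z)}\phi(s_i(Px))$, and each $s_i(Px)$ in this sum is positive for $x\in B$. So $h$ is $C^1$ on $B$. Let $y\in B\cap L$. By \eqref{eq:maj} and \eqref{eq:proj}, every $x\in B$ satisfies
$$h(x)\le M_x(Px)\le M_x(x)=F(x)\qquad\text{and}\qquad h(x)\le M_y(Px)=S_y(Px),$$
with equality throughout at $x=y$. By the first chain, $h$ touches $F$ from below at $y$, so $\nabla h(y)\in\widehat\partial F(y)$ by Definition \ref{def:sub}. By the second, the $C^1$ function $S_y\circ P-h$ has a local minimum at $y$, so $\nabla h(y)=P\nabla S_y(y)$.

Now let $y=x^k$ and $x^{k+1}$ lie in $B\cap L$. The point $x^{k+1}$ minimizes $S_y=M_y$ on $L$, so $P\nabla S_y(x^{k+1})=0$. Hence, by \eqref{eq:lip},
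\[
\|\nabla h(x^k)\|=\big\|P\big(\nabla S_y(x^k)-\nabla S_y(x^{k+1})\big)\big\|\le\Lambda d_k.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}(Global convergence)
Let $\phi$ satisfy Assumption \ref{ass}, and let $F$ be a KL function. Then the sequence $x^k=(u^k,v^k)$ generated by ISSAPL-ID converges to a critical point of $F$. Moreover, $\sum_k\|x^{k+1}-x^k\|<\infty$.
\end{theorem}
\begin{proof}
Let $z$ be a cluster point of the bounded sequence $\{x^k\}$. By \eqref{eq:dec} and the continuity of $F$, the numbers $r_k=F(x^k)-F(z)$ are nonincreasing and tend to $0$. Lemma \ref{lem:sub} shows that $\partial F(z)\ne\emptyset$, so $F$ has the KL property at $z$. Take $\eta,U,\psi$ as in Definition \ref{def:KL}, and $\delta>0$ such that $B\cap U$ contains the open ball of radius $2\delta$ about $z$. Using Lemma \ref{lem:ident}, choose $K$ such that $x^k\in L$, $d_k<\delta$ and $r_k<\eta$ for all $k\ge K$. For these $k$, set
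$$e_k=\|x^k-z\|+\frac\Lambda\sigma\,\psi(r_k).$$
Since $z$ is a cluster point, $\liminf_k e_k=0$.

We claim that, if $k\ge K$ and $e_k<\delta$, then
\begin{equation}\label{eq:step}
d_k\le\frac\Lambda\sigma\big(\psi(r_k)-\psi(r_{k+1})\big).
\end{equation}
If $d_k=0$, both sides vanish. Otherwise $r_k>0$ by \eqref{eq:dec}. Both $x^k$ and $x^{k+1}$ lie in $B\cap U\cap L$, so the KL inequality and Lemma \ref{lem:sub} give $1\le\psi'(r_k)\Lambda d_k$. Multiplying by $d_k$, and then using \eqref{eq:dec} and the concavity of $\psi$, we obtain
$$d_k\ \le\ \Lambda\psi'(r_k)\,d_k^2\ \le\ \frac\Lambda\sigma\,\psi'(r_k)(r_k-r_{k+1})\ \le\ \frac\Lambda\sigma\big(\psi(r_k)-\psi(r_{k+1})\big),$$
as claimed.

By the triangle inequality, \eqref{eq:step} implies $e_{k+1}\le e_k$. Thus $\{e_k\}$ is nonincreasing from the first index $k\ge K$ with $e_k<\delta$. Its lower limit is $0$, so $e_k\to0$ and $x^k\to z$. Summing \eqref{eq:step} from that index gives $\sum_k d_k<\infty$. Finally, letting $k\to\infty$ in \eqref{eq:grad} yields $0=\nabla h(z)\in\widehat\partial F(z)\subseteq\partial F(z)$.
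\end{proof}

This completes the proof of \cite[Theorem 3.8]{GXW}. The lower bound of \cite[Theorem 3.6]{GXW} was not needed, but it is of interest for thresholding. It follows from Lemma \ref{lem:ident}, without the KL hypothesis.

\begin{corollary}\label{cor:lower}(Lower bound)
There is $\theta>0$ such that, for all $k\ge0$ and $i\in J$, either $D_iu^k=0$ or $\|D_iu^k\|>\theta$.
\end{corollary}
\begin{proof}
Otherwise there are $i\in J$ and a subsequence with $0<s_i(x^{k_j})\to0$. Any cluster point $z$ of this bounded subsequence has $s_i(z)=0$. Lemma \ref{lem:ident} then gives $s_i(x^k)=0$ for all large $k$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:concl}
We have proved the global convergence theorem of Guo, Xue and Wu from a single projection inequality, under weaker hypotheses. The condition $\phi'(0+)=+\infty$ makes the singular terms of the subproblem an exact penalty for the subspace determined by a cluster point. The iterates therefore enter this subspace after finitely many steps, and the rest of the analysis is that of a smooth descent method. No property of the difference operators other than linearity is involved.

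\section{Appendix}
We state the definitions for a continuous function $F:\mathbb{R}^d\to\mathbb{R}$. They are the ones used in \cite{GXW}.

\begin{definition}\label{def:sub}(Subdifferentials \cite{RW})
A vector $g$ belongs to the regular subdifferential $\widehat\partial F(y)$ if
$$F(x)\ge F(y)+\langle g,x-y\rangle+o(\|x-y\|)\quad\text{as }x\to y.$$
The subdifferential $\partial F(y)$ consists of all limits of sequences $g^j\in\widehat\partial F(y^j)$ with $y^j\to y$. In particular, $\widehat\partial F(y)\subseteq\partial F(y)$. The point $y$ is critical if $0\in\partial F(y)$.
\end{definition}

\begin{definition}\label{def:KL}(KL property \cite{ABRS})
The function $F$ has the KL property at $z$ if there are $\eta\in(0,+\infty]$, a neighborhood $U$ of $z$ and a continuous concave function $\psi:[0,\eta)\to[0,+\infty)$ such that $\psi(0)=0$, $\psi$ is $C^1$ with $\psi'>0$ on $(0,\eta)$, and
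$$\psi'\big(F(x)-F(z)\big)\,\|g\|\ge1$$
whenever $x\in U$, $0<F(x)-F(z)<\eta$ and $g\in\partial F(x)$. It is a KL function if this holds at every $z$ with $\partial F(z)\neq\emptyset$.
\end{definition}

Continuous functions definable in an o-minimal structure are KL functions \cite{BDLS,ABRS}. As noted in \cite{GXW}, this covers the energy \eqref{eq:model} with the potential $\phi(t)=t^p$, $0<p<1$, used in the experiments there.

\end{document}
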